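# Replicability Needs More Than a Distribution-Dependent Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate differential privacy, TV-stability, perfect generalization and replicability solve the same statistical tasks when the output space is finite. Bun et al. and Kalavasis et al. asked whether the conversion to replicability extends to general spaces. We show that it does not. We give a mean estimation task on a compact metric space that is solved by a private, TV-stable and perfectly generalizing rule. On this task no replicable algorithm beats a constant guess, for any sample size and any positive probability of replication. We frame the question using the distinction of Moran, Schefler and Shafer between distribution-dependent and distribution-independent priors. We also extend the known conversion: it works on every domain, provided that one distribution-independent prior dominates the non-atomic parts of the posteriors.

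## 1 Introduction

Many notions of algorithmic stability have turned out to be interchangeable. A prominent example is replicability [ILPS22], which asks that two runs of an algorithm, on independent samples but with the same random seed, return exactly the same output. Differential privacy [DMNS06] and TV-stability [KKMV23] only ask that two output *distributions* be close. Nevertheless, on discrete spaces either can be converted into replicability [GKM21, BGH+23, KKMV23].

The conversions come with restrictions. The one in [BGH+23] is stated for finite output spaces, and that paper asks whether perfect generalization yields replicability for general output spaces. The one in [KKMV23] covers countable domains, and leaves uncountable domains open. The weakest form of these questions allows us to discard the given algorithm and to use arbitrarily many more examples.

> *Suppose a statistical task is solved by a rule that is differentially private, TV-stable and perfectly generalizing. Must it be solved by some replicable algorithm?*

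We phrase the question in the framework of Moran, Schefler and Shafer [MSS23]. They view a stable rule as one whose *posterior* $A(S)$, the law of its output on the sample $S\sim\mathcal D^n$, is close to a *prior*. They then separate two orders of quantifiers:

- Distribution-*independent* (DI): one prior $\mathcal P$ serves all populations $\mathcal D$.
- Distribution-*dependent* (DD): each population $\mathcal D$ has its own prior $\mathcal P_{\mathcal D}$.

For binary classification, they place replicability among the DD notions. However, the general conversions to replicability use a DI object. The seed is a list of candidate outputs, drawn from a reference measure that is fixed before the population is known. On a countable domain this costs nothing, since a mixture of all the posteriors dominates each of them. We test the question on a task whose DD priors are very close to the posteriors, but include uncountably many mutually singular measures.

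### 1.1 Our Contribution

Our first main result answers the question in the negative. The data are points of $[0,1]^{\mathbb N}$, promised to lie within Euclidean distance $1$ of their mean. The goal is to estimate the mean with small average squared error per coordinate. Guessing $1/2$ in every coordinate has error at most $1/4$.

**Theorem (Informal Version of Theorems 2.1 and 2.2).** *For every target error $\alpha\in(0,1/4)$:*

1. *The task is solved by an $(\varepsilon,\delta)$-private rule with $O(\log(1/\delta)/(\varepsilon\sqrt\alpha))$ examples. For suitable parameters, this rule is also TV-stable and perfectly generalizing.*
2. *For every algorithm and every sample size, there are populations on which the probability that two runs return the same accurate output is arbitrarily small.*

It follows that no measurable correlated sampling scheme works for all distributions on $[0,1]$ (Corollary 2.3).

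Our second result shows which part of a DD prior causes the failure. Atoms are harmless, even if their locations range over an uncountable set.

**Theorem (Informal Version of Theorem 2.4).** *If one DI prior dominates the non-atomic parts of the posteriors of a TV-stable rule, then the rule has a replicable implementation with the same sample size.*

This covers every rule that halts after finitely many coin tosses, even when it reads and writes real numbers. Table 1 collects the results.

**Table 1.** When TV-stability yields replicability.

| Assumption on the posteriors | Replicable? | Reference |
|---|---|---|
| Finite output space | Yes | [GKM21, BGH+23] |
| Dominated by a DI prior (e.g., countable domain) | Yes | [KKMV23] |
| Dominated by a DI prior, apart from atoms | Yes | Theorem 2.4 |
| None | No, even with a different rule | Theorems 2.1 and 2.2 |

**Remark 1.1.** As usual, an algorithm is a measurable function of its sample and its seed. We place no restriction on computation or on the probability space of seeds. Some measurability is necessary for the lower bound. With the axiom of choice one can select a point from each class of the relation $\|x-x'\|_2<\infty$, and return the selected point for the class of the data. This map is non-measurable, in the manner of a Vitali set.

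### 1.2 Related Works

The closest works are [BGH+23] and [KKMV23]. Besides the conversions, [BGH+23] proves a quadratic gap in sample complexity between privacy and replicability, and a computational gap under a cryptographic assumption. To our knowledge, no task was known to be solvable privately but not replicably. Binary PAC learning of total classes cannot provide one, because there privacy implies finite Littlestone dimension and hence global stability [ALMM19, BLM20]. See [MSS23] for the resulting network of equivalences.

Correlated sampling goes back to [Bro97, KT02]. Angel and Spinka [AS19] treat dominated families using a Poisson process, which is the tool used in [KKMV23] and in our Theorem 2.4. Replicable mean estimation in finite dimension is studied in [ILPS22, HIK+24].

Several ingredients of our proofs are borrowed. The private rule combines the weighting of FriendlyCore [TCK+22], propose-test-release [DL09], and Gaussian noise in infinite dimension [HRW13]. Lemma B.1 is in the spirit of the lower bound for the coin problem in [ILPS22]. Lemma B.3 is a form of the impossibility of stably finding an interior point [BNSV15], proved by the Ramsey method of [ALMM19, LM20]. The main new step is the reduction from interior points to mean estimation.

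## 2 Technical Overview

We now state the results formally and outline the arguments. Definitions are in Section 3, and full proofs are in the appendices.

### 2.1 Separating Replicability from DD Stability

Let $\mathcal X=[0,1]^{\mathbb N}$, and write $\|\cdot\|$ for the possibly infinite $\ell_2$ norm. A population $\mathcal D$ on $\mathcal X$ has a coordinatewise mean $\mu_{\mathcal D}$. It is *concentrated* if $\|x-\mu_{\mathcal D}\|\le1$ almost surely for $x\sim\mathcal D$. Define
$$\operatorname{err}(y,\mu)=\limsup_{N\to\infty}\frac1N\sum_{j=1}^N(y_j-\mu_j)^2 .$$
An output $y\in\mathcal X$ is *$\alpha$-accurate* if $\operatorname{err}(y,\mu_{\mathcal D})\le\alpha$. Accuracy is required only for concentrated populations.

For $x\in\mathcal X$, let $\mathcal G_x$ be the law of the point obtained by adding independent $N(0,\alpha)$ noise to each coordinate of $x$ and clipping to $[0,1]$.

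**Theorem 2.1 (A Stable Rule).** *There is an absolute constant $C$ such that the following holds. Let $\alpha\in(0,1/4)$, let $\varepsilon,\delta\in(0,1/2)$, and let $n\ge C\ln(1/\delta)/(\varepsilon\sqrt\alpha)$. There is a rule $A$ with sample size $n$ such that:*

1. *For every concentrated $\mathcal D$, the output is $\alpha$-accurate with probability $1$.*
2. *For every concentrated $\mathcal D$, $\ \mathbb E_S\,\mathrm{KL}(A(S)\,\|\,\mathcal G_{\mu_{\mathcal D}})\le 1/(2\alpha n)$.*
3. *$A$ is $(\varepsilon,\delta)$-differentially private on all inputs.*
4. *$A$ is $\rho$-TV-stable on all populations, where $\rho=\sqrt{n(2\varepsilon^2+4\delta)}$.*

For large $n$ we may take $\delta=n^{-\ln n}$ and $\varepsilon=C\ln^2 n/(n\sqrt\alpha)$. Then $\rho=O(\ln^2n/\sqrt{\alpha n})$, so all the stability parameters tend to zero together.

**Theorem 2.2 (No Replicable Algorithm).** *Let $\alpha\in(0,1/4)$, $\eta\in(0,1)$ and $n\in\mathbb N$. For every algorithm $A:\mathcal X^n\times\Omega\to\mathcal X$ there is a finitely supported population $\mathcal D$, with $\|x-\mu_{\mathcal D}\|^2\le\eta$ on its support, such that*
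$$\Pr_{S,S'\sim\mathcal D^n,\ r}\big[A(S;r)=A(S';r)\text{ and this output is $\alpha$-accurate}\big]\le\eta .$$

Let $\Delta([0,1])$ denote the space of Borel probability measures on $[0,1]$.

**Corollary 2.3.** *Let $f:\Delta([0,1])\times\Omega\to[0,1]$ be measurable, and suppose that $f(\mathcal Q,r)$ has law $\mathcal Q$ for every $\mathcal Q$. For every $\eta>0$ there are $\mathcal Q,\mathcal Q'$ with*
$$\mathrm{TV}(\mathcal Q,\mathcal Q')\le\eta\qquad\text{and}\qquad\Pr_r[f(\mathcal Q,r)=f(\mathcal Q',r)]\le\eta.$$

#### 2.1.1 Proof Idea for Theorem 2.2

We draw the mean $a$ at random, with independent coordinates. An example is a copy of $a$ in which finitely many coordinates have been randomly rounded.

**Accurate outputs are unpredictable.** By measurability, each output coordinate is almost determined, up to a fixed precision, by the seed and finitely many input coordinates. Along a sufficiently sparse set of $J$ coordinates, the algorithm therefore makes its decisions one at a time. Round these coordinates to mesh $1/q$. This moves the data by squared distance at most $J/q^2$. However, it makes each decision uncertain with probability of order $1/q$. For $q\ll J\ll q^2$, the data barely move, yet the original output cannot be guessed.

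**Outputs reveal an interior point.** Using this fact, we build disjoint blocks of coordinates $C_1,C_2,\dots$. An example of *level* $t$ is rounded on the first $t$ blocks. For each $k$, we list the finitely many outputs that the algorithm can give when all levels are below $k$. If all levels are below $k$, the actual output is on this list. If all levels are at least $k$, it almost never matches an accurate entry of the list on that entry's part of $C_k$. So the first match identifies a number between the smallest and the largest level in the sample.

**Interior points have no DD prior.** A Ramsey argument gives a distribution of levels under which this number rarely repeats on an independent sample.

The lists depend on the seed. Replicability survives post-processing that uses the seed, whereas privacy and TV-stability need not. This is why the argument is consistent with Theorem 2.1.

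### 2.2 Replicability from a DI Prior and Atoms

**Theorem 2.4.** *Let $A$ be a rule with an arbitrary measurable domain and a standard Borel output space. Suppose there is a prior $\mathcal P$ such that, for every $S$, the non-atomic part of $A(S)$ is absolutely continuous with respect to $\mathcal P$. Then $A$ has an implementation such that for all $S,S'$,*
$$\Pr_r[A(S;r)\ne A(S';r)]\le6\,\mathrm{TV}(A(S),A(S')).$$
*In particular, if $A$ is $\rho$-TV-stable, then this implementation replicates with probability at least $1-12\rho$.*

#### 2.2.1 Proof Idea for Theorem 2.4

Correlated sampling, like the stable learner of [MSS23], draws from a DI prior until it finds a candidate that fits the sample. No prior charges uncountably many atoms, so we draw *names* of atoms instead. An atom is named by a rational number that separates it from the preceding heavy atom. A small change to the posterior changes few names.

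## 3 Preliminaries

### 3.1 Rules and Algorithms

Let $\mathbb N=\{1,2,\dots\}$. Products of measurable spaces carry the product $\sigma$-algebra. A *rule* with sample size $n$ is a Markov kernel that assigns to each sample $S$ a distribution $A(S)$ over outputs. An *algorithm* is a measurable map $(S,r)\mapsto A(S;r)$, where the seed $r$ is drawn from an arbitrary probability space $\Omega$, independently of the data. It *implements* a rule if $A(S;r)$ has law $A(S)$ for every $S$. KL divergence is measured in nats.

### 3.2 Definitions of Stability

**Definition 3.1 (Differential Privacy; see [DR14]).** Distributions $\mathcal Q,\mathcal Q'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\mathcal Q(O)\le e^\varepsilon\mathcal Q'(O)+\delta$ for all events $O$, and the same holds with their roles exchanged. A rule is *$(\varepsilon,\delta)$-differentially private* if replacing one example always gives $(\varepsilon,\delta)$-indistinguishable posteriors.

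**Definition 3.2 (TV-Stability; [KKMV23]).** A rule is *$\rho$-TV-stable* if every population $\mathcal D$ has a prior $\mathcal P_{\mathcal D}$ with $\mathbb E_{S\sim\mathcal D^n}\mathrm{TV}(A(S),\mathcal P_{\mathcal D})\le\rho$.

**Definition 3.3 (Perfect Generalization; [CLN+16]).** A rule is *$(\beta,\varepsilon,\delta)$-perfectly generalizing* if every population $\mathcal D$ has a prior that is $(\varepsilon,\delta)$-indistinguishable from $A(S)$ with probability at least $1-\beta$ over $S\sim\mathcal D^n$.

By Markov's inequality, a $\rho$-TV-stable rule is $(\sqrt\rho,0,\sqrt\rho)$-perfectly generalizing. This also gives the one-way variant used in [BGH+23].

**Definition 3.4 (Replicability; [ILPS22]).** An algorithm *replicates with probability $\eta$* if $\Pr[A(S;r)=A(S';r)]\ge\eta$ for every population $\mathcal D$, where $S,S'\sim\mathcal D^n$ and $r$ are independent.

## A Proof of Theorem 2.1 (A Stable Rule)

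### A.1 Preliminaries

Suppose $\|x-x'\|<\infty$. By the Cameron–Martin theorem, the likelihood ratio of the product Gaussians centered at $x$ and $x'$ is distributed as for two univariate Gaussians whose means are $\|x-x'\|$ apart. Clipping is post-processing, so
$$\mathrm{KL}(\mathcal G_x\|\mathcal G_{x'})\le\frac{\|x-x'\|^2}{2\alpha}.\tag{1}$$
For the same reason, the analysis of the Gaussian mechanism [DR14, Theorem A.1] applies. For $\varepsilon,\delta\in(0,1)$, the measures $\mathcal G_x$ and $\mathcal G_{x'}$ are $(\varepsilon,\delta)$-indistinguishable whenever
$$\|x-x'\|\sqrt{2\ln(1.25/\delta)}<\varepsilon\sqrt\alpha.\tag{2}$$

We also use Enflo's inequality [Enf69]. Let $f$ map $\{0,1\}^n$ to a Hilbert space, let $u\in\{0,1\}^n$ be uniform, and let $\bar u$ be its complement. Then
$$\mathbb E\|f(u)-f(\bar u)\|^2\le\sum_{i=1}^n\mathbb E\|f(u)-f(u\oplus e_i)\|^2.\tag{3}$$

### A.2 Proof

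Call two points *close* if their distance is at most $2$. On input $S=(x^1,\dots,x^n)$, the rule acts as follows.

> 1. Let $d_i$ be the number of indices $l$ such that $x^l$ is close to $x^i$. Set $w_i=\max(0,3d_i/n-2)$ and $W=\sum_iw_i$.
> 2. Draw $Z\in[-n/4,n/4]$ with density proportional to $e^{-\varepsilon|z|/8}$.
> 3. If $W+Z<3n/4$, return the zero vector.
> 4. Otherwise return a draw from $\mathcal G_{\hat\mu}$, where $\hat\mu=\sum_iw_ix^i/W$.

**Items 1 and 2.** If $\mathcal D$ is concentrated, then almost surely all examples are close to each other. Hence $W=n$, Step 4 is reached, and $\hat\mu$ is the sample mean.

The output satisfies $|y_j-\mu_{\mathcal D,j}|\le|\hat\mu_j-\mu_{\mathcal D,j}|+|g_j|$, where the $g_j$ are independent $N(0,\alpha)$ variables. The first terms are square summable. By the strong law of large numbers, $\operatorname{err}(y,\mu_{\mathcal D})\le\alpha$ almost surely. Item 2 follows from (1) and $\mathbb E\|\hat\mu-\mu_{\mathcal D}\|^2\le1/n$.

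**Item 3.** Let $S,S'$ differ in one example, and use primes for quantities computed from $S'$. The weight of each shared example changes by at most $3/n$. Hence $|W-W'|\le4$, and the measures $m=\sum_iw_i\delta_{x^i}$ and $m'$ satisfy $\|m-m'\|_1\le5$.

The densities of $W+Z$ and $W'+Z$ are within a factor $e^{\varepsilon/2}$ on their common support. Each has mass at most $e^{-\varepsilon(n-16)/32}\le\delta/2$ outside it. So the outcomes of the test in Step 3 are $(\varepsilon/2,\delta/2)$-indistinguishable.

If $W$ and $W'$ are both below $n/2$, then both runs return zero. Otherwise, say $W\ge n/2$, so that $W'>0$. Then
$$\mathrm{TV}(m/W,m'/W')\le\|m-m'\|_1/W\le10/n.$$
A point of positive weight in either sample is close to more than $2n/3-1$ of the $n-1$ shared examples. Any two such points are therefore close to a common example, and so are at distance at most $4$. It follows that $\|\hat\mu-\hat\mu'\|\le40/n$.

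For large $C$, (2) shows that $\mathcal G_{\hat\mu}$ and $\mathcal G_{\hat\mu'}$ are $(\varepsilon/2,\delta/2)$-indistinguishable. Basic composition gives Item 3.

**Item 4.** Let $p,p'$ be densities of two $(\varepsilon,\delta)$-indistinguishable distributions. Where $p\ge p'$,
$$\sqrt p-\sqrt{p'}\le(e^{\varepsilon/2}-1)\sqrt{p'}+\sqrt{(p-e^\varepsilon p')_+}.$$
Together with the symmetric bound, this gives $\int(\sqrt p-\sqrt{p'})^2\le2\varepsilon^2+4\delta$.

Now let $S,S'\sim\mathcal D^n$ be independent. For $u\in\{0,1\}^n$, let $S_u$ take its $i$-th example from $S$ if $u_i=0$, and from $S'$ otherwise. Fix $S,S'$ and apply (3) to the square roots of the densities of the measures $A(S_u)$, taken with respect to their sum.

Total variation distance is at most the $L_2$ distance between square roots of densities. Also, $(S_u,S_{\bar u})$ is distributed as $(S,S')$. Taking expectations therefore gives
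$$\mathbb E\,\mathrm{TV}(A(S),A(S'))^2\le n(2\varepsilon^2+4\delta).$$
By convexity, the prior $\mathcal P_{\mathcal D}=\mathbb E_{S'}A(S')$ satisfies Item 4. $\qquad\blacksquare$

## B Proof of Theorem 2.2 (No Replicable Algorithm)

### B.1 Preliminaries

Fix $n$ and $\alpha$, and set $s=(1/4-\alpha)/7$. Let
$$\pi=(1-s)\,\mathrm{Unif}\{0,1\}+s\,\mathrm{Unif}[0,1].$$
Its variance is $1/4-s/6\ge\alpha+6s$.

For $y\in[0,1]$, let $\langle y\rangle$ be $y$ rounded down to a multiple of $s/2$. This takes values in a finite set $\Gamma$, and
$$|(\langle y\rangle-a)^2-(y-a)^2|\le s\quad\text{for all }a\in[0,1].\tag{4}$$
We apply $\langle\cdot\rangle$ to vectors coordinatewise.

For $q\in\mathbb N$, a *$q$-rounding* of $a\in[0,1]$ is a random element of $\{\lfloor qa\rfloor/q,\lceil qa\rceil/q\}$ with expectation $a$. A *$q$-view* of $a$ is a list of $n$ independent $q$-roundings of $a$.

### B.2 Accurate Outputs Are Unpredictable

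We begin with one coordinate.

**Lemma B.1.** *Let $a\sim\pi$, let $V$ be a $q$-view of $a$, and let $a'$ be a conditionally independent copy of $a$ given $V$. Set $p=s/(3^{n+1}q)$. For all measurable $g,g':[0,1]\to\Gamma$,*
$$\mathbb E\Big[\mathbf 1\{g(a)=g'(a')\}\,e^{p(\alpha+4s-(g(a)-a)^2)}\Big]\le1.$$

*Proof.* Let $Z=\alpha+4s-(g(a)-a)^2$, so that $|Z|\le1$. If $\Pr[g(a)\ne g'(a')]\ge p$, then the expectation is at most $(1-p)e^p\le1$. Assume therefore that this probability is less than $p$.

Let $G(V)$ be a most likely value of $g(a)$ given $V$. By conditional independence,
$$\Pr[G(V)\ne g(a)]\le\Pr[g(a)\ne g'(a')]<p.\tag{5}$$
For a multiple $z\in[0,1]$ of $1/q$, write $G_z=G(z,\dots,z)$.

Suppose that $G_z\ne G_{z+1/q}$. With probability $s/(3q)$, the point $a$ lies in the middle third of $[z,z+1/q]$. For each such $a$, both constant views have probability at least $3^{-n}$, and $G$ is wrong on at least one of them. The error probability is then at least $p$, contradicting (5). So all the $G_z$ equal one value $b$.

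Every $a$ produces a constant view with probability at least $2^{-n}$. Hence (5) gives $\Pr[g(a)\ne b]\le2^np\le s$, and
$$\mathbb E(g(a)-a)^2\ge\mathbb E(b-a)^2-s\ge\alpha+5s.$$
Thus $\mathbb EZ\le-s$. Since $p\le s$, we conclude that $\mathbb Ee^{pZ}\le1-ps+p^2\le1$. $\qquad\square$

From now on, $a\sim\pi^{\mathbb N}$ is independent of the seed $r$. Given a finite nonempty $B\subset\mathbb N$, call $y\in\mathcal X$ *good on $B$* if
$$\frac1{|B|}\sum_{j\in B}(\langle y_j\rangle-a_j)^2\le\alpha+3s.$$

**Lemma B.2.** *Let $F=F(a,r)\in\mathcal X$ be measurable, let $\gamma\in(0,1)$, and let $M\in\mathbb N$. There are $q\in\mathbb N$ and a finite nonempty set $B$ of coordinates larger than $M$ such that:*

1. *$|B|/q^2\le\gamma$.*
2. *$\Pr[\operatorname{err}(F,a)\le\alpha\text{ and $F$ is not good on }B]\le\gamma$.*
3. *Let $U$ consist of $r$, the coordinates $(a_j)_{j\notin B}$, and independently drawn $q$-views of $a_j$ for $j\in B$. For every randomized measurable function $Y\in\mathcal X$ of $U$,*
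$$\Pr[F\text{ is good on }B\text{ and }\langle Y\rangle_B=\langle F\rangle_B]\le\gamma.$$

*Proof.* Let $J=\lfloor\gamma q^2\rfloor$, let $p$ be as in Lemma B.1, and let $\zeta=\gamma^2/4$. Both $J$ and $pJ$ tend to infinity with $q$. Fix $q$ so large that
$$\frac1{Js^2}\le\frac\gamma2\qquad\text{and}\qquad e^{-psJ}\le\frac{\gamma^2}2.$$
The set $B$ will have $J$ elements, which gives Item 1.

**Choosing $B$.** Let $\mathcal E$ be the event $\operatorname{err}(F,a)\le\alpha$, and let $\ell_j=(\langle F_j\rangle-a_j)^2$. By (4), on $\mathcal E$ the running averages of the $\ell_j$ have limit superior at most $\alpha+s$.

Set $M_0=M$. For $k=1,\dots,J$, make the following two choices.

- Choose a finite interval $I_k$ starting at $M_{k-1}+1$, so long that
$$\Pr\Big[\mathcal E\text{ and }\tfrac1{|I_k|}\textstyle\sum_{j\in I_k}\ell_j>\alpha+2s\Big]\le\zeta/J.$$
This is possible by dominated convergence.
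- Choose $M_k\ge\max I_k$ and, for each $j\in I_k$, a measurable $\Gamma$-valued function $f_j$ of $(r,a_1,\dots,a_{M_k})$ with
$$\Pr[f_j\ne\langle F_j\rangle]\le\zeta/J.\tag{6}$$
This is possible by martingale convergence, because the $\sigma$-algebras $\sigma(r,a_1,\dots,a_N)$ increase and generate $\sigma(r,a)$.

Pick $j_k\in I_k$ uniformly and independently, and let $B=\{j_1,\dots,j_J\}$. Consider any $(a,r)$ for which all $J$ interval averages are at most $\alpha+2s$. By Chebyshev's inequality, $F$ fails to be good on $B$ with probability at most $1/(Js^2)$ over the choice of $B$. So on average over $B$, the probability in Item 2 is at most $\zeta+\gamma/2\le\gamma$. Fix a set $B$ for which Item 2 holds.

**Proving Item 3.** Let $a'$ agree with $a$ outside $B$. For $j\in B$, draw $a'_j$ independently from the conditional law of $a_j$ given its view. Then:

- $a$ and $a'$ are independent and identically distributed given $U$;
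- $(a',r)$ has the same law as $(a,r)$;
- the pairs $(a_j,a'_j)$ for $j\in B$ are independent of each other and of $(r,(a_j)_{j\notin B})$, and each is distributed as in Lemma B.1.

Let $\varphi(a,r)=\langle F(a,r)\rangle_B$ if $F(a,r)$ is good on $B$, and let $\varphi(a,r)=\bot$ otherwise. Given $U$, any guess succeeds with probability at most
$$\max_{y\ne\bot}\Pr[\varphi=y\mid U]\le\Big(\sum_{y\ne\bot}\Pr[\varphi=y\mid U]^2\Big)^{1/2}.$$
By Jensen's inequality, it suffices to prove
$$\Pr[\varphi(a,r)=\varphi(a',r)\ne\bot]\le\gamma^2.\tag{7}$$

Define
$$T=\prod_{k=1}^J\mathbf 1\{f_{j_k}(a,r)=f_{j_k}(a',r)\}\;e^{p(\alpha+4s-(f_{j_k}(a,r)-a_{j_k})^2)}.$$
Condition on $r$ and the coordinates outside $B$, and reveal the pairs $(a_{j_k},a'_{j_k})$ in order. The function $f_{j_k}$ does not read the coordinates $j_{k+1},\dots,j_J$, since they exceed $M_k$. Once the first $k-1$ pairs are revealed, the first $k-1$ factors are therefore determined, and the $k$-th factor has the form in Lemma B.1. Hence $\mathbb ET\le1$.

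By (6), except with probability $2\zeta$, we have $f_j=\langle F_j\rangle$ for all $j\in B$, at both $(a,r)$ and $(a',r)$. If this holds and the event in (7) occurs, then $T\ge e^{psJ}$. Markov's inequality now bounds the left side of (7) by $e^{-psJ}+2\zeta\le\gamma^2$. $\qquad\square$

### B.3 Interior Points Have No DD Prior

**Lemma B.3.** *For each $t\in\mathbb N^n$, let $\lambda_t$ be a measure of total mass at most $1$ on the integers in $[\min t,\max t]$. For every $\theta>0$ there is a finitely supported distribution $\nu$ on $\mathbb N$ such that, for independent $t,t'\sim\nu^n$,*
$$\mathbb E\sum_k\min(\lambda_t(k),\lambda_{t'}(k))\le\theta.$$

*Proof.* Let $\gamma=\theta/(4n)$. Color each set $\{u_0<\dots<u_n\}\subset\mathbb N$ by the list of integers
$$\Big\lfloor\lambda_{(u_{\sigma(1)},\dots,u_{\sigma(n)})}\big([1,u_{\sigma(0)}]\big)\big/\gamma\Big\rfloor,$$
indexed by the permutations $\sigma$ of $\{0,\dots,n\}$. There are finitely many colors. Ramsey's theorem gives an infinite homogeneous set $b_1<b_2<\cdots$.

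Let $\nu$ be uniform on $\{b_2,b_4,\dots,b_{2N}\}$, where $N\ge4n^2/\theta$. Give the point $b_{2i}$ the *window* $(b_{2i-1},b_{2i+1}]$. The windows are disjoint.

Suppose that $t$ has distinct entries from the support of $\nu$. Let $b_{2i}<b_{2l}$ be two entries that are consecutive in sorted order. The points $b_{2i+1}$ and $b_{2l-1}$ occupy the same position relative to the entries of $t$. By homogeneity, $\lambda_t((b_{2i+1},b_{2l-1}])<\gamma$. So $\lambda_t$ has mass at most $n\gamma$ outside the windows of the entries of $t$.

If all $2n$ entries of $t$ and $t'$ are distinct, the sum in the lemma is therefore at most $2n\gamma=\theta/2$. The entries fail to be distinct with probability at most $2n^2/N\le\theta/2$. $\qquad\square$

### B.4 Proof

Fix the algorithm $A$, and let $\theta=\eta/5$.

**The blocks.** We construct disjoint finite sets $C_1,C_2,\dots$ of coordinates, and an integer $q_j$ for each coordinate $j$ in their union.

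Suppose that $C_1,\dots,C_{k-1}$ have been constructed. A *pattern of stage $k$* specifies, for each $i\le n$ and each $j\in C_1\cup\dots\cup C_{k-1}$, one of three instructions: keep the coordinate, round it down to a multiple of $1/q_j$, or round it up. Applying a pattern $v$ to $n$ copies of $a$ gives a sample $v(a)\in\mathcal X^n$. The number $N_k$ of patterns of stage $k$ is finite, and $N_1=1$. We regard patterns of different stages as distinct.

For each pattern $v$ of stage $k$ in turn, apply Lemma B.2 with
$$F_v(a,r)=A(v(a);r),\qquad\gamma=\theta2^{-k}/N_k,$$
and with $M$ larger than all coordinates used so far. This gives a set $B_v$ and an integer $q$. Set $q_j=q$ for all $j\in B_v$. Let $C_k$ be the union of these sets $B_v$. By Item 1 of the lemma,
$$\sum_k\sum_{j\in C_k}q_j^{-2}\le\theta.\tag{8}$$

**The populations.** An *example of level $t$* is obtained from $a$ by replacing $a_j$ with an independent $q_j$-rounding, for every $j\in C_1\cup\dots\cup C_t$. For a finitely supported distribution $\nu$ on $\mathbb N$, let $\mathcal D_{a,\nu}$ be the law of an example whose level is drawn from $\nu$.

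For each fixed $a$, this population has finite support and mean $a$. By (8), every $x$ in its support satisfies $\|x-a\|^2\le\theta\le\eta$.

**Reading off an interior point.** Given $(a,r)$, say that $y\in\mathcal X$ *matches at stage $k$* if some pattern $v$ of stage $k$ satisfies
$$F_v(a,r)\text{ is good on }B_v\qquad\text{and}\qquad\langle y\rangle_{B_v}=\langle F_v(a,r)\rangle_{B_v}.$$
Let $\iota(y,a,r)$ be one less than the first stage at which $y$ matches, or $\infty$ if there is no such stage.

Fix $t\in\mathbb N^n$. Let $S$ consist of examples of levels $t_1,\dots,t_n$, drawn independently given $a$, and let $Y=A(S;r)$. We claim that
$$\Pr\big[\operatorname{err}(Y,a)\le\alpha\text{ and }\iota(Y,a,r)\notin[\min t,\max t]\big]\le2\theta.\tag{9}$$

First let $k\le\min t$, and let $v$ be a pattern of stage $k$. Every example in $S$ is rounded on $B_v$. So $Y$ is a randomized function of the data $U$ in Item 3 of Lemma B.2, applied to $F_v$. A union bound over $v$ and $k$ shows that $Y$ matches at some stage $k\le\min t$ with probability at most $\sum_k\theta2^{-k}\le\theta$.

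Next let $k=\max t+1$. For every outcome, $S=v(a)$ for some pattern $v$ of stage $k$, and then $Y=F_v(a,r)$. If $Y$ is $\alpha$-accurate but does not match at stage $k$, then this $F_v$ is $\alpha$-accurate but not good on $B_v$. By Item 2 and a union bound over $v$, this has probability at most $\theta$. This proves (9).

**Conclusion.** In the experiment above, define $\lambda_t(k)=\Pr[\iota(Y,a,r)=k]$ for $\min t\le k\le\max t$, and $\lambda_t(k)=0$ otherwise. Let $\nu$ be given by Lemma B.3.

Draw $a$ and $r$, and then draw independent samples $S,S'\sim\mathcal D_{a,\nu}^n$. Their level vectors $t,t'\sim\nu^n$ are independent of each other and of $(a,r)$. If the two outputs are equal, then they have the same value of $\iota$. Conditioning on $t,t'$ and applying (9) to both runs gives
$$\Pr[\text{the outputs are equal and $\alpha$-accurate}]\le4\theta+\mathbb E\sum_k\min(\lambda_t(k),\lambda_{t'}(k))\le5\theta=\eta.$$
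This probability is an average over $a$, so the same bound holds for some fixed $a$. The population $\mathcal D_{a,\nu}$ is as required. $\qquad\blacksquare$

### B.5 Proof of Corollary 2.3

The spaces $[0,1]$ and $\mathcal X$ are Borel isomorphic, so we may regard $f$ as a scheme for distributions on $\mathcal X$. Assume $\eta<1$. Take $\alpha=1/8$ and $n=1$, and define $A(x;r)=f(\mathcal G_x,r)$.

Apply Theorem 2.2 with $\eta^2/8$ in place of $\eta$, and let $\mathcal D$ be the resulting population. As in Appendix A, the output of $A$ is almost surely $\alpha$-accurate. Hence some $x,x'$ in the support of $\mathcal D$ satisfy $\Pr_r[f(\mathcal G_x,r)=f(\mathcal G_{x'},r)]\le\eta$. By (1) and Pinsker's inequality,
$$\mathrm{TV}(\mathcal G_x,\mathcal G_{x'})\le\frac{\|x-x'\|}{2\sqrt\alpha}\le\eta.\qquad\blacksquare$$

## C Proof of Theorem 2.4 (A DI Prior and Atoms)

Identify the output space $\mathcal Y$ with a Borel subset of $[0,1]$. Let $f_S$ be the density of the non-atomic part of $A(S)$ with respect to $\mathcal P$. For $t>0$, let
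$$E_t(S)=\{y:A(S)(\{y\})>t\},$$
which is a finite set. The atoms of a kernel can be enumerated measurably, and its densities can be chosen jointly measurable (see [Kal17, Chapter 1]). The objects below are therefore measurable in $S$.

**Names.** Fix an enumeration of $\mathbb Q$. Let $E$ be a finite set and let $y\in E$. Write $y^-$ for the predecessor of $y$ in $E$, or $-\infty$ if there is none. Let $\operatorname{name}(y,E)$ be the first rational in the interval $(y^-,y)$. Distinct elements of $E$ have distinct names.

Suppose that $y\in E\cap E'$ has different names in $E$ and $E'$. Then its predecessor in $E\cup E'$ belongs to $E\triangle E'$. Distinct points have distinct predecessors, so
$$\#\{y\in E\cap E':\operatorname{name}(y,E)=\operatorname{name}(y,E')\}\ge|E\cap E'|-|E\triangle E'|.\tag{10}$$

**A DI reference measure.** Give the disjoint union $\mathcal Y\sqcup\mathbb Q$ the measure that equals $\mathcal P$ on $\mathcal Y$ and counting measure on $\mathbb Q$. Let $\Lambda$ be its product with Lebesgue measure on $(0,\infty)$. Define
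$$R_S=\{(y,t):y\in\mathcal Y,\ t<f_S(y)\}\ \sqcup\ \{(\operatorname{name}(y,E_t(S)),t):y\in E_t(S)\}.$$
Let $d_S:R_S\to\mathcal Y$ send each point to the corresponding $y$. Then $\Lambda(R_S)=1$, and $d_S$ maps the restriction of $\Lambda$ to $R_S$ onto the distribution $A(S)$.

**The implementation.** The seed is a Poisson process of points arriving over time, with intensity $\Lambda$ per unit time. On input $S$, take the first point that lands in $R_S$ and return its image under $d_S$. The output has law $A(S)$.

Fix $S,S'$ and let $\tau=\mathrm{TV}(A(S),A(S'))$. We may assume that $\tau<1/6$. Let $K$ be the set of points of $R_S\cap R_{S'}$ at which $d_S$ and $d_{S'}$ agree. By (10),
$$\Lambda(K)\ge\int\min(f_S,f_{S'})\,d\mathcal P+\int_0^\infty|E_t(S)\cap E_t(S')|\,dt-\int_0^\infty|E_t(S)\triangle E_t(S')|\,dt.$$
The first two terms add up to the common mass of the two posteriors, which is $1-\tau$. The last integral is the $\ell_1$ distance between their atomic parts, which is at most $2\tau$. Hence $\Lambda(K)\ge1-3\tau$, and so $\Lambda(R_S\cup R_{S'})\le1+3\tau$.

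The two outputs agree whenever the first point to land in $R_S\cup R_{S'}$ lies in $K$. This happens with probability at least
$$\frac{1-3\tau}{1+3\tau}\ge1-6\tau.$$
Finally, if $A$ is $\rho$-TV-stable, then the triangle inequality gives $\mathbb E\,\mathrm{TV}(A(S),A(S'))\le2\rho$ for independent $S,S'\sim\mathcal D^n$. So the implementation replicates with probability at least $1-12\rho$. $\qquad\blacksquare$
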